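# What Deep Narrow Networks Approximate under Arbitrary Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional neural networks with zero padding are universal with a bounded number of channels, and the known proofs rely on the boundary to tell the pixels apart. We determine what a fixed number of channels can approximate without any such assumption. The weights may be shared through any finite family of bounded operators that contains the identity. This includes convolutions with any padding, group convolutions, graph networks and neural operators. For every such family and every $c\ge1$, we prove that Leaky-ReLU networks with $c$ channels uniformly approximate the flow of every network with $c$ input and output channels, however wide its hidden layers are. Up to composition with single layers, they approximate nothing else. On finitely many sites, their closure is the closure of the invertible wide networks, subject to a condition on the linear part. For circular padding, it is exactly the closure of the shift-equivariant diffeomorphisms. We also find the exact minimum number of channels for $L^p$ universality in every strongly connected finite architecture.

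**Keywords:** Convolutional Neural Network, Universal Approximation, Deep Narrow Network, Weight Sharing

## 1. Introduction

The convolutional neural network (CNN) applies the same weights at every pixel. Graph networks, set networks and neural operators are built on the same principle. In all of them, the width is measured by the number of channels, and it is natural to ask what is lost when this number is small.

Hwang and Kang (2022) proved that zero-padded CNNs with $c_x+c_y+2$ channels are universal, where $c_x$ and $c_y$ are the numbers of input and output channels. Their construction has two ingredients. Zero padding destroys translation equivariance, so that single pixels can be addressed. Additional channels then store the intermediate results.

Two questions remain. First, most forms of weight sharing cannot address single pixels. With circular, replicate or reflect padding, for example, a constant image stays constant in every layer. Second, a sufficient number of channels says nothing about networks that have no channel to spare. For fully connected networks, the second question has a geometric answer: Leaky-ReLU networks of width $n$ approximate exactly the limits of diffeomorphisms of $\mathbb R^n$ (Duan et al., 2022; Hwang, 2023). With shared weights, one might expect further restrictions, because a layer has only a few parameters regardless of the number of pixels.

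We show that neither ingredient is needed to approximate invertible maps. A narrow network inherits the restrictions of the wide networks with the same weight sharing, and the only essential new one is invertibility. Our contributions are the following.

- **The closure at every width.** For every weight sharing and every $c\ge1$, the closure of the $c$-channel Leaky-ReLU networks is generated by single layers and the flows of arbitrarily wide networks (Theorem 5). The approximating weights can be chosen independently of the image size, the padding and the graph (Corollary 6).
- **A description by invertibility.** On finitely many sites, this closure is described by the diffeomorphisms that wide networks approximate (Theorem 8). A single-channel CNN with circular padding approximates every shift-equivariant diffeomorphism (Corollary 10).
- **A dichotomy.** A finite architecture is either universal at no width, or its $c$-channel networks on $N$ sites are as expressive as fully connected networks of width $cN$, up to orientation (Theorem 11).
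- **The minimum width in $L^p$.** For every strongly connected architecture on finitely many sites, at least two, the minimum number of channels for equivariant $L^p$ universality is $\max(c_x,c_y)$. There is one exception, which we identify (Theorem 12).

The upper bounds also hold for tanh, GELU and SiLU when $c\ge2$, and for ReLU with one additional channel.

## 2. Related Works

Leshno et al. (1993) characterized the universal activation functions of shallow networks. The minimum width of deep fully connected networks was studied by Johnson (2019), Kidger and Lyons (2020), Park et al. (2021) and Cai (2023), among others. Duan et al. (2022) and Hwang (2023) connected it to flows and diffeomorphisms. Chu and Weinkove (2026) recently related it to immersions of projective spaces. The case of one site in Theorems 5 and 8 belongs to this line of work.

For shared weights and unbounded width, the approximable maps are described by symmetry and by the ability to separate inputs (Petersen and Voigtlaender, 2020; Azizian and Lelarge, 2021; Pacini et al., 2025). Bravo et al. (2024) showed that one-dimensional features already give graph networks their full separating power.

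The closest results at bounded width concern particular paddings. For circular padding and scalar images, Li, Lin and Shen (2022a) proved equivariant $L^p$ universality of residual networks with one channel and of plain ReLU networks with two. Li, Lin and Shen (2022b) treated flows that commute with a transitive permutation group, also in $L^p$. Stier (2026) converted shallow CNNs into deep narrow ones, using channels that carry and accumulate values. Cai and Tai (2026) proved that flows with zero-padded convolutional controls and a fixed number of channels approximate all orientation-preserving diffeomorphisms. They also observed that this fails for circular, replicate and reflect padding. Theorem 5 identifies what remains true for these paddings and for every other weight sharing.

Our use of Lie brackets follows geometric control theory, as applied to neural networks by Cuchiero et al. (2020). In the present setting, brackets alone produce too few vector fields (Remark 7). We combine them with rapid oscillations of small amplitude, in the spirit of Nash (1954) and Kurzweil and Jarník (1987). The new step is Proposition 4, which uses such oscillations to multiply vector fields and to apply the shared operators to them without any additional channel.

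## 3. Notation and Definition

Superscripts index channels, and subscripts index sites. We write $ue_a$ for the tensor that has $u$ in channel $a$ and zero in the other channels.

- **Scheme:** A scheme consists of a set $\Omega$ of sites, a closed algebra $E$ of bounded real functions on $\Omega$ that contains the constants, and bounded linear operators $A_0=I,A_1,\dots,A_k$ on $E$. The spaces $E$ and $E^c$ carry the supremum norm, and products are taken site by site. The scheme is *finite* if $\Omega$ has $N<\infty$ elements and $E=\mathbb R^\Omega$.

  For a CNN, the $A_i$ are the padded shifts of an image, or the shifts of $\mathbb Z^D$. For a graph network, $A_1$ is an adjacency matrix. For a set network, $A_1$ replaces each entry by the mean. For a neural operator, $E$ is a space of continuous functions and the $A_i$ are integral or multiplication operators.

- **Layer:** A layer is a map $C:E^c\to E^{c'}$ of the form
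$$C(x)^b=\sum_{a=1}^c\sum_{i=0}^k w_{b,a,i}A_ix^a+\delta_b,\qquad w_{b,a,i},\delta_b\in\mathbb R. \tag{1}$$
It is *pointwise* if it uses only $A_0$. The composition $C'\circ C$ is a layer if $C'$ is pointwise, or if $C$ is pointwise and has no bias.

- **Network:** A network is a map $C_L\circ\sigma\circ\cdots\circ\sigma\circ C_1$ with $L\ge2$. The activation function $\sigma$ is continuous and non-polynomial, and it acts on each entry. We denote by $\mathcal N^w_{c,c'}$ the networks from $E^c$ to $E^{c'}$ with at most $w$ channels in every hidden layer. Their union over $w$ is $\mathcal N_{c,c'}$.

- **Activation Function:** Given $c$, we consider three cases, each with its own width $w$.

  (a) $\sigma(u)=\max(u,\beta u)$ is the Leaky-ReLU with a fixed slope $0<\beta<1$, and $w=c$.

  (b) $\sigma$ is $C^1$ near a zero at which $\sigma'\neq0$, and $C^2$ near a point at which $\sigma'\sigma''\ne0$. Here $c\ge2$ and $w=c$. Examples are tanh, GELU and SiLU.

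  (c) $\sigma$ is $C^1$ near a point at which $\sigma'\ne0$, and $w=c+1$. Examples are ReLU and the sigmoid.

- **Convergence:** All maps are bounded and uniformly continuous on bounded sets. We put $B_R=\{x:\|x\|\le R\}$ and $\|F\|_R=\sup_{B_R}\|F\|$. Limits and closures refer to convergence in every $\|\cdot\|_R$. Composition is continuous for this convergence.

- **Wide Network:** Let $\mathcal P_c$ be the smallest algebra of maps $E^c\to E$ that contains $1$ and the channels $x^1,\dots,x^c$, and contains $A_iu$ whenever it contains $u$. Let $\mathcal W_{c,c'}$ be the set of maps $E^c\to E^{c'}$ whose channels lie in $\overline{\mathcal P_c}$. Lemma 1 shows that these are the limits of networks of unbounded width.

- **Wide Flow:** Let $X_t\in\mathcal W_{c,c}$ for $t\in[0,1]$, and let $(t,z)\mapsto X_t(z)$ be Lipschitz on bounded sets. Suppose that the solutions of $\dot z=X_t(z)$ starting in any bounded set exist up to time one and stay in a bounded set. The map $z(0)\mapsto z(1)$ is called a wide flow.

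- **Bracket:** A map is *smooth* if it is $C^\infty$ and each derivative is bounded on bounded sets. The elements of $\mathcal P_c$ are smooth. So is $\psi(u)$, for a smooth map $u$ and $\psi\in C^\infty(\mathbb R)$. For smooth $X,Y:E^c\to E^c$, we put $[X,Y]=DY[X]-DX[Y]$.

## 4. Main Theorem

### 4.1 Problem Formulation

Our aim is to describe $\overline{\mathcal N^c_{c,c}}$ in terms of $\mathcal W_{c,c}$. This also covers different input and output sizes. For $c\ge\max(c_x,c_y)$, let $\iota:E^{c_x}\to E^c$ append zero channels, and let $\pi:E^c\to E^{c_y}$ keep the first $c_y$ channels. Both are pointwise layers without bias. Therefore, for every $w$,
$$\mathcal N^w_{c_x,c_y}=\{\pi\circ H\circ\iota: H\in\mathcal N^w_{c,c}\}. \tag{2}$$

Section 4.3 treats all schemes. Section 4.4 makes the description explicit for finite schemes, and Section 4.5 determines the minimum width in $L^p$.

### 4.2 Lemmas

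We use the following theorem of Leshno et al. (1993). If $\sigma$ is continuous and non-polynomial, then the span of the functions $u\mapsto\sigma(\lambda\cdot u+\delta)$ is dense in $C(\mathbb R^m)$ for uniform convergence on compact sets.

**Lemma 1** *We have $\overline{\mathcal N_{c,c'}}=\mathcal W_{c,c'}$. Moreover, $\mathcal W_{c',c''}\circ\mathcal W_{c,c'}\subset\mathcal W_{c,c''}$.*

**Proof** The closed algebra $\overline{\mathcal P_c}$ is stable under the $A_i$. By the Weierstrass theorem, it is stable under continuous functions. It therefore contains the channels of every network.

Conversely, let $F$ be a network of depth $L$, let $g$ be a continuous map applied to the channel vector at each site, and let $C$ be a layer. By the theorem of Leshno et al., $g$ is a limit of maps $M\circ\sigma\circ M'$, where $M,M'$ are pointwise layers and $M$ has no bias. Hence $C\circ g\circ F$ is a limit of networks of depth $L+1$. In the same way, the identity is a limit of networks.

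Taking $C$ and $g$ to be identities, we can increase the depth, so limits of networks can be concatenated along the channels. Taking $g$ to be a sum or a product, or $C=A_i$, we see that the limits with one output channel form an algebra stable under the $A_i$. This algebra contains $\mathcal P_c$.

Finally, for $F\in\mathcal W_{c,c'}$, the maps $u$ with $u\circ F\in\overline{\mathcal P_c}$ form a closed algebra that is stable under the $A_i$ and contains $1$ and the channels. This proves the last statement. ∎

Let $\mathcal M$ be a closed set of maps $E^c\to E^c$ that contains $I$ and is closed under composition. We call a field $X:E^c\to E^c$ *tangent* to $\mathcal M$ if, for every $R$,
$$\inf_{F\in\mathcal M}\|F-I-tX\|_R=o(|t|)\qquad(t\to0). \tag{3}$$
Both signs of $t$ are included.

**Lemma 2** *The following statements hold.*

1. *The tangent fields form a closed vector space.*
2. *Let $X_t$, $t\in[0,1]$, be tangent fields such that $(t,z)\mapsto X_t(z)$ is Lipschitz on bounded sets. If the solutions of $\dot z=X_t(z)$ starting in a set $S$ stay in $B_R$ up to time one, then their time-one map is a uniform limit on $S$ of elements of $\mathcal M$.*
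3. *If $X$ and $Y$ are smooth and tangent, then so is $[X,Y]$.*

**Proof**

1. Scalar multiples and limits are immediate from (3). Suppose that $F=I+tX+o(t)$ and $F'=I+tY+o(t)$ on $B_{R+1}$. Since $Y$ is uniformly continuous there, $F'\circ F=I+t(X+Y)+o(t)$ on $B_R$.

2. Let $\Lambda$ be a Lipschitz constant on $[0,1]\times B_{R+1}$, and fix a small $\delta>0$. Finitely many of the $X_t$ approximate all the others within $\delta$ on $B_{R+1}$. Hence, for all sufficiently small $h=1/n$, there are $F_0,\dots,F_{n-1}\in\mathcal M$ with $\|F_j-I-hX_{jh}\|_{R+1}\le2\delta h$. Let $\rho_j$ be the supremum over $S$ of the distance between $F_{j-1}\circ\cdots\circ F_0$ and the solution at time $jh$. As long as $\rho_j\le1$,
$$\rho_{j+1}\le(1+\Lambda h)\rho_j+2\delta h+O(h^2).$$
It follows that $\rho_n\le e^\Lambda(2\delta+O(h))$.

3. Let $\Phi_s$ and $\Psi_s$ be the local flows of $X$ and $Y$. For small $|s|$, they are defined and Lipschitz on $B_{R+1}$, and they move points by $O(s)$. By part 2, they are uniform limits of elements of $\mathcal M$ there. The same then holds on $B_R$ for
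$$\Psi_{-s}\circ\Phi_{-s}\circ\Psi_s\circ\Phi_s=I+s^2[X,Y]+O(s^3).$$
This gives (3) for $t>0$. Exchanging $X$ and $Y$ gives it for $t<0$. ∎

**Lemma 3** *In each of the cases (a), (b) and (c), the set $\mathcal M=\overline{\mathcal N^w_{c,c}}$ is closed under composition and contains every layer from $E^c$ to $E^c$. For every channel $a$ and every $\psi\in C^\infty(\mathbb R)$, the field $\psi(x^a)e_a$ is tangent to $\mathcal M$.*

**Proof** At a point $\gamma$ near which $\sigma$ is $C^1$ and $\sigma'(\gamma)\neq0$, put
$$h_\epsilon(u)=\frac{\sigma(\gamma+\epsilon u)-\sigma(\gamma)}{\epsilon\sigma'(\gamma)}.$$
Then $h_\epsilon(u)\to u$ locally uniformly as $\epsilon\to0$.

Let $C$ and $C'$ be layers that meet in $c$ channels. We first show that $C'\circ C$ is a limit of networks with $w$ hidden channels. We insert an approximation of the identity between them. Its last step must have no bias, so that $C'$ can absorb it.

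- In case (a), we use $u=-\beta^{-1}\sigma(-\sigma(u))$.
- In case (b), we use $h_\epsilon$ at the zero of $\sigma$.
- In case (c), we use $h_\epsilon$ and keep a nonzero constant value of $\sigma$ in the additional channel. This channel supplies the term $\sigma(\gamma)$.

Applying this at the junction of two networks shows that $\mathcal M$ is closed under composition. Taking $C'=I$ shows that it contains the layers. Every layer $C$ is also tangent, because $I+tC$ is a layer. It remains to treat $\psi(x^a)e_a$.

**Case (a).** We follow Duan et al. (2022). Let $\mathcal H$ be the set of continuous $h:\mathbb R\to\mathbb R$ such that applying $h$ to channel $a$, while fixing the other channels, gives an element of $\mathcal M$. This set is closed under composition and locally uniform limits, and it contains the affine functions. It contains $\sigma$, since the other channels can be shifted into the region where $\sigma$ is the identity and then shifted back. It also contains $\sigma^{-1}(u)=-\sigma(-u)/\beta$.

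By induction on the number of breakpoints, $\mathcal H$ contains every continuous piecewise linear function with finitely many pieces whose slopes are integer powers of $\beta$. Every positive slope lies between two such powers, so $\mathcal H$ contains all increasing continuous functions. For small $|t|$, the function $u+t\psi(u)$ agrees with one of these on $[-R,R]$.

**Case (b).** Choose $\gamma$ with $\sigma'(\gamma)\sigma''(\gamma)\ne0$. Then $h_\epsilon(u)=u+\kappa\epsilon u^2+o(\epsilon)$ with $\kappa\ne0$. Apply $h_\epsilon$ to channel $a$ and $h_{\epsilon^2}$ to the other channels. This shows that $(x^a)^2e_a$ is tangent, for every $a$. Write $u=x^a$ and $v=x^b$ with $b\neq a$. We have
$$[u^2e_a,u^me_b]=mu^{m+1}e_b,\qquad [u^me_b,v^2e_b]=2u^mve_b,\qquad [u^me_b,ve_a]=u^me_a-mu^{m-1}ve_b.$$
The fields $e_b$, $ue_b$ and $ve_a$ are layers. By Lemma 2, the three identities show in turn that all $u^me_b$, all $u^mve_b$ and all $u^me_a$ are tangent. The Weierstrass theorem completes this case.

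**Case (c).** Pass the $c$ channels through $h_\epsilon$, and compute $\sigma(\lambda x^a+\delta)$ in the additional channel. In the limit, we obtain $x+t\sigma(\lambda x^a+\delta)e_a\in\mathcal M$. The theorem of Leshno et al. and Lemma 2 complete the proof. ∎

### 4.3 The Closure of Deep Narrow Networks

Lemma 3 provides only affine fields and pointwise fields. A wide network also nests the operators $A_i$ with nonlinear functions, and it keeps the intermediate results in separate channels. The next proposition shows that these channels are unnecessary for infinitesimal motions.

The idea is that a bracket is a sum of several terms, of which we want only one. We use functions whose values are of order $\epsilon$ and whose derivatives are of order one. The unwanted terms then vanish in the limit, and the identity $\cos^2+\sin^2=1$ removes the oscillation from the remaining term.

**Proposition 4** *Let $\mathcal M$ be as in Lemma 2. Suppose that all layers from $E^c$ to $E^c$, and all fields $\psi(x^a)e_a$ with $\psi\in C^\infty(\mathbb R)$, are tangent to $\mathcal M$. Then every element of $\mathcal W_{c,c}$ is tangent to $\mathcal M$.*

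**Proof** We use Lemma 2 throughout. The symbol $O(\epsilon)$ denotes a term whose norm on each ball is at most a constant times $\epsilon$. Put
$$\psi_1(s)=\epsilon\sin(s/\epsilon),\qquad\psi_2(s)=\epsilon\cos(s/\epsilon).$$
Then $|\psi_j|\le\epsilon$, $|\psi_j'|\le1$ and $(\psi_1')^2+(\psi_2')^2=1$.

**Step 1.** We prove the following statement:
$$\text{if $X$ is smooth and tangent and } g\in C^\infty(\mathbb R),\text{ then } g(x^a)X^ae_a\text{ is tangent.} \tag{4}$$

Put $\chi=g\psi_1$. In this step, all scalar functions are evaluated at $x^a$. The field
$$Y=[X,\psi_1e_a]=\psi_1'X^ae_a-DX[\psi_1e_a]$$
is tangent, and its last term is $O(\epsilon)$. Differentiating it in the direction $\chi e_a$ gives
$$DY[\chi e_a]=\psi_1''\chi X^ae_a+\psi_1'\,(DX[\chi e_a])^ae_a-D^2X[\psi_1e_a,\chi e_a]-DX[\psi_1'\chi e_a].$$
The last three terms are $O(\epsilon)$, because $\chi=O(\epsilon)$ and $X$ does not depend on $\epsilon$. Since $\chi'=g\psi_1'+O(\epsilon)$, we obtain
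$$[Y,\chi e_a]=\chi'Y^ae_a-DY[\chi e_a]=g\,\big((\psi_1')^2-\psi_1\psi_1''\big)X^ae_a+O(\epsilon).$$
We have $(\psi_1')^2-\psi_1\psi_1''=1$. Letting $\epsilon\to0$ proves (4).

**Step 2.** Suppose that $u$ is smooth and $ue_a$ is tangent. For $b\ne a$, the field $x^ae_b$ is a layer, and
$$[ue_a,x^ae_b]=ue_b-Du[x^ae_b]\,e_a.$$
By (4) for channel $b$ and $g=1$, the field $ue_b$ is tangent. Thus the vector space
$$\mathcal U=\{u:E^c\to E \;:\; u\text{ is smooth and }ue_a\text{ is tangent}\}$$
does not depend on $a$. It contains $1$ and the channels. It also contains every smooth map that is a limit of its elements.

**Step 3.** We show that $\mathcal U$ is an algebra. Let $u,v\in\mathcal U$. By (4), the field $\psi_j(x^a)ve_a$ is tangent. Its bracket with $ue_a$ equals $r_je_a$, where
$$r_j=\psi_j'(x^a)uv+\psi_j(x^a)Dv[ue_a]-Du[\psi_j(x^a)ve_a]=\psi_j'(x^a)uv+O(\epsilon).$$
Applying (4) again, we see that $\mathcal U$ contains
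$$\psi_1'(x^a)r_1+\psi_2'(x^a)r_2=uv+O(\epsilon).$$
Hence $uv\in\mathcal U$. By the Weierstrass theorem, it follows that $\psi(u)\in\mathcal U$ for all $u\in\mathcal U$ and $\psi\in C^\infty(\mathbb R)$.

**Step 4.** We show that $\mathcal U$ is stable under $A=A_i$. The field $X=(Ax^a)e_a$ is a layer. For every $v\in\mathcal U$, we have $[X,ve_a]=(Dv[X]-Av)e_a$, and therefore
$$Dv[X]-Av\in\mathcal U. \tag{5}$$
Let $u\in\mathcal U$, and apply (5) to $v=\psi_j(u)$. Since $A$ is bounded, we obtain elements
$$q_j=\psi_j'(u)Du[X]-A\psi_j(u)=\psi_j'(u)Du[X]+O(\epsilon)$$
of $\mathcal U$. By Step 3, $\mathcal U$ contains
$$\psi_1'(u)q_1+\psi_2'(u)q_2=Du[X]+O(\epsilon).$$
Hence $Du[X]\in\mathcal U$. Now (5) with $v=u$ gives $Au\in\mathcal U$.

Steps 2–4 show that $\mathcal P_c\subset\mathcal U$. The tangent fields form a closed vector space, so they include $\mathcal W_{c,c}$. ∎

We can now state the main theorem.

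**Theorem 5** *Consider any scheme and any $c\ge1$.*

1. *In each of the cases (a), (b) and (c), every wide flow belongs to $\overline{\mathcal N^w_{c,c}}$.*
2. *For the Leaky-ReLU, $\overline{\mathcal N^c_{c,c}}$ is exactly the closure of the finite compositions of layers $E^c\to E^c$ and wide flows.*

*In particular, in cases (b) and (c), networks with $w$ channels approximate every Leaky-ReLU network with $c$ channels.*

**Proof** By Lemma 3 and Proposition 4, every element of $\mathcal W_{c,c}$ is tangent to $\overline{\mathcal N^w_{c,c}}$. Lemma 2 gives the first statement. By Lemma 3, the closure then contains all compositions of layers and wide flows.

Conversely, the Leaky-ReLU is the time-one map of $\dot z=(\log\beta)\min(z,0)$, so it is a wide flow. After its hidden layers are filled with unused channels, every network in $\mathcal N^c_{c,c}$ is a composition of layers and this flow. ∎

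**Corollary 6** *The following statements hold.*

1. *For every scheme, $\overline{\mathcal N^{c_x+c_y}_{c_x,c_y}}=\mathcal W_{c_x,c_y}$ in cases (a) and (b). In case (c), the same holds with $c_x+c_y+1$ channels.*
2. *Fix $R,\epsilon>0$ and the weights of a Leaky-ReLU network $X$ of any width with $c$ input and output channels. There is a single choice of weights for a $c$-channel Leaky-ReLU network that is within $\epsilon$ of the time-one map of $\dot z=X(z)$ on $B_R$, for all finite schemes with $k$ operators of norm at most one.*

**Proof** If the channels of $f$ lie in $\mathcal P_{c_x}$, then $(x,y)\mapsto(x,y+f(x))$ is a wide flow. Set $y=0$ and keep the last $c_y$ channels. This proves the first statement.

For the second, take the disjoint union of all these schemes, with $E$ the algebra of all bounded functions and with block-diagonal operators. Networks act on each block separately. The field $X$ is globally Lipschitz, so its time-one map is a wide flow, and Theorem 5 applies. ∎

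**Remark 7** Derivatives cannot be approximated in Theorem 5. Take circular padding, one channel and any smooth activation function. At the constant images, the Jacobians of a network are all multiples of a single matrix. Now let $U$ be the cyclic shift. The flow of $\dot z=\tanh(z)(Uz-z)$ has Jacobian $\exp(\tanh(t)(U-I))$ at the constant image $t$, and these matrices are not proportional. This is why the proof takes limits of oscillating fields.

The distinction between the three cases is also needed. On one site with one channel, a ReLU network is an affine function clipped to an interval. A nonconstant tanh network has negative Schwarzian derivative, so it expands cross-ratios (de Melo and van Strien, 1993). Neither class approximates all increasing diffeomorphisms.

### 4.4 Finite Schemes and Invertible Networks

From now on, the scheme is finite and $\sigma$ is the Leaky-ReLU. All approximation statements transfer to cases (b) and (c) by Theorem 5.

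Let $\mathcal A$ be the algebra of linear maps in $\mathcal W_{c,c}$, and let $\mathcal A^\times$ be the set of its invertible elements. This is a group by the Cayley–Hamilton theorem. Let $\Gamma$ be the union of those connected components of $\mathcal A^\times$ that contain a product of invertible linear layers. The set $\Gamma$ contains the identity component and is closed under multiplication.

**Theorem 8** *Every smooth diffeomorphism $F\in\mathcal W_{c,c}$ satisfies $DF(0)\in\mathcal A^\times$ and $F\circ DF(0)^{-1}\in\overline{\mathcal N^c_{c,c}}$. Moreover,*
$$\overline{\mathcal N^c_{c,c}}=\overline{\{F\in\mathcal W_{c,c}: F\text{ is a smooth diffeomorphism and }DF(0)\in\Gamma\}}. \tag{6}$$

**Proof** Write $\mathcal W=\mathcal W_{c,c}$. By Lemma 1, $\mathcal W$ contains the constant map $F(0)$ and the limit $L=DF(0)$ of the maps $(F(tx)-F(0))/t$. Thus $L\in\mathcal A^\times$. Translation by $F(0)$ is a wide flow. For the first statement, it therefore suffices to show that $H=F\circ L^{-1}-F(0)$ is a wide flow.

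Put $H_t(x)=H(tx)/t$ for $t\ne0$, and $H_0=I$. This is a smooth family of diffeomorphisms in $\mathcal W$. Define
$$Z_t(x)=DH_t(x)^{-1}\,\partial_tH_t(x).$$
The curve $z(s)=H_{1-s}^{-1}(H(x))$ joins $x$ to $H(x)$ and satisfies $\dot z=Z_{1-s}(z)$. It stays in a bounded set when $x$ does. Hence we only need to prove that $Z_t\in\mathcal W$.

Fix $R$, and let $\mathcal W_R$ be the uniform closure of $\mathcal W$ on $B_R$. The continuous matrix functions $M$ on $B_R$ with $M\mathcal W_R\subset\mathcal W_R$ form a closed algebra $\mathcal O$ that contains $I$. It contains $DH_t$, because for $Y\in\mathcal W$,
$$DH_t(x)Y(x)=\lim_{h\to0}\frac{H_t(x+hY(x))-H_t(x)}{h}.$$
The inverses of the $DH_t$ are uniformly bounded on $B_R$ for $t\in[0,1]$. When $|t-t'|$ is below a fixed positive number, we thus have the uniformly convergent series
$$DH_{t'}^{-1}=\sum_{n\ge0}\big(I-DH_t^{-1}DH_{t'}\big)^nDH_t^{-1}.$$
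Starting from $DH_0=I$, finitely many such steps give $DH_t^{-1}\in\mathcal O$ for all $t\in[0,1]$. Also, $\partial_tH_t\in\mathcal W$, as a limit of difference quotients. Hence $Z_t\in\mathcal W_R$ for every $R$, which means that $Z_t\in\mathcal W$.

We now prove (6). The identity component of $\mathcal A^\times$ consists of products of exponentials $e^M$ with $M\in\mathcal A$, and these exponentials are wide flows. By Theorem 5, $\Gamma\subset\overline{\mathcal N^c_{c,c}}$. Together with the first statement, this gives one inclusion.

Conversely, take a network with exactly $c$ channels in each layer. Make each layer invertible by adding a small multiple of $I$. Replace $\sigma$ by a nearby smooth function $\tilde\sigma$ with $\beta\le\tilde\sigma'\le1$. The result is a smooth diffeomorphism in $\mathcal W$, as close to the network as we wish. Its derivative at $0$ is a product of invertible linear layers and matrices $\operatorname{diag}\tilde\sigma'(v)$, where each $v$ is a constant map in $\mathcal W$. These matrices lie in $\mathcal A$ and are positive diagonal, so segments in $\mathcal A^\times$ join them to $I$. The derivative therefore lies in $\Gamma$. ∎

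To apply Theorem 8, we need to recognize the elements of $\mathcal W_{c,c'}$. We use the following notions.

- The scheme is *strongly connected* if the directed graph with an arrow $\mu\to\nu$ whenever some $A_i(\mu,\nu)\ne0$ is strongly connected.
- The *symmetry group* $G$ consists of the permutations of $\Omega$ that commute with all $A_i$. It acts by $(gx)_{g\omega}=x_\omega$. Every network is $G$-equivariant.
- For a partition $P$ of $\Omega$, let $V_P$ be the space of functions that are constant on its blocks. The partition is *equitable* if $A_iV_P\subset V_P$ for all $i$. It is *trivial* if all its blocks are singletons. Two sites are *twins* if the partition that merges only these two sites is equitable.
- Let $S_c\subset E^c$ be the union of the spaces $(V_P)^c$ over the nontrivial equitable partitions. These are the synchrony subspaces of Stewart et al. (2003).
- We write $(x,\omega)\sim(x',\omega')$ if $u(x)_\omega=u(x')_{\omega'}$ for all $u\in\mathcal P_c$.

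The next lemma is a version of the usual description of wide networks by their separating power.

**Lemma 9** *The following statements hold.*

1. *A continuous map $F$ belongs to $\mathcal W_{c,c'}$ if and only if $F(x)_\omega=F(x')_{\omega'}$ whenever $(x,\omega)\sim(x',\omega')$.*
2. *The group $G$ preserves $S_c$ and acts freely on its complement.*
3. *If the scheme is strongly connected, then every continuous $G$-equivariant map that vanishes on $S_c$ belongs to $\mathcal W_{c,c'}$.*

**Proof**

1. Apply the Stone–Weierstrass theorem to the algebra $\mathcal P_c$ on $B_R\times\Omega$.

2. The group $G$ permutes the equitable partitions. If $g\ne1$, its cycles form a nontrivial equitable partition, so all fixed points of $g$ lie in $S_c$.

3. Let $(x,\omega)\sim(x',\omega')$. If both $x$ and $x'$ lie in $S_c$, the map vanishes at both. We may therefore assume that $x\notin S_c$. By part 1, it suffices to find $g\in G$ with $x'=gx$ and $\omega'=g\omega$.

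   The set $\{u(x):u\in\mathcal P_c\}$ is a subalgebra of $\mathbb R^\Omega$ containing $1$, so it equals $V_P$ for a partition $P$. This partition is equitable and $x\in(V_P)^c$, so it is trivial. Hence the pairs $(x,\nu)$ are mutually inequivalent, and the sets
$$T_\nu=\{\nu':(x',\nu')\sim(x,\nu)\}$$
are disjoint. On the finite set $\{x,x'\}\times\Omega$, the algebra $\mathcal P_c$ contains the indicator of each equivalence class. Thus there is $u_\nu\in\mathcal P_c$ such that $u_\nu(x)$ is the indicator of $\{\nu\}$ and $u_\nu(x')$ is the indicator of $T_\nu$. Evaluating $A_iu_\nu$ at equivalent pairs gives
$$A_i(\mu,\nu)=\sum_{\nu'\in T_\nu}A_i(\mu',\nu')\qquad\text{for all }\mu'\in T_\mu. \tag{7}$$
Therefore, if $T_\mu$ is nonempty and $\mu\to\nu$, then $T_\nu$ is nonempty. Since $\omega'\in T_\omega$, strong connectivity makes all $N$ sets nonempty. Each is then a singleton $\{g\nu\}$. Equation (7) says that $g\in G$, and the choices $u=x^a$ give $x'=gx$. ∎

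**Corollary 10** *Consider CNNs with circular padding and kernel size three along each axis, on a grid of any size and any dimension $D$. For every $c\ge1$, the set $\overline{\mathcal N^c_{c,c}}$ is the closure of the shift-equivariant smooth diffeomorphisms of $\mathbb R^{cN}$.*

**Proof** The algebra $\mathcal P_c$ contains every shift of every channel. Thus $(x,\omega)\sim(x',\omega')$ holds exactly when one pair is a translate of the other. By Lemma 9, $\mathcal W_{c,c}$ consists of all continuous shift-equivariant maps.

The Fourier transform identifies $\mathcal A^\times$ with a product of groups. There is one factor $GL_c(\mathbb R)$ for each real character of the grid, and one factor $GL_c(\mathbb C)$ for each conjugate pair of the other characters. Its components are indexed by the signs of the determinants at the real characters.

The real characters are linearly independent on the offsets $\{0,1\}^D$. A kernel supported on these offsets can therefore take prescribed values $\pm1$ at them. Apply this kernel to the first channel, fix the other channels, and add a small multiple of $I$. We obtain an invertible layer in any prescribed component. Hence $\Gamma=\mathcal A^\times$, and Theorem 8 applies. ∎

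At the other extreme are the schemes that distinguish all their sites. Let $w_{\min}(n,m)$ be the minimum width at which fully connected Leaky-ReLU networks are dense in $C(\mathbb R^n,\mathbb R^m)$. It is known that $w_{\min}(n,m)\ge\max(n+1,m)$ (Johnson, 2019; Cai, 2023).

**Theorem 11** *Exactly one of the following holds for a finite scheme.*

1. *The scheme is not strongly connected, or it has a nontrivial equitable partition. Then networks of unbounded width are not dense in $C(\mathbb R^{c_xN},\mathbb R^{c_yN})$.*
2. *The scheme is strongly connected and has no nontrivial equitable partition. Then, for every $c\ge\max(c_x,c_y)$, the $c$-channel networks and the fully connected networks of width $cN$ have the same closure. When $c=c_x=c_y$, this statement requires a linear layer on $E^c$ with negative determinant. Without such a layer, the closure is that of the orientation-preserving diffeomorphisms.*

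*In the second case, the minimum number of channels for universality is $\lceil w_{\min}(c_xN,c_yN)/N\rceil$.*

**Proof** In the first case, either some output site does not depend on some input site, or the output at $x=0$ is constant on the blocks of a nontrivial partition.

In the second case, $S_c$ is empty. By Lemma 9, $G$ acts freely on a space in which it fixes $0$, so it is trivial. The same lemma then shows that $\mathcal W_{c,c}$ contains all continuous maps. Hence $\mathcal A^\times=GL_{cN}(\mathbb R)$. The set $\Gamma$ is this whole group if some layer has negative determinant, and its identity component otherwise.

Theorem 8 for the scheme with one site, together with (2), shows that the fully connected networks of width $cN$ have the same closure as the maps $\pi\circ H\circ\iota$ with $H$ a smooth diffeomorphism. Theorem 8 for the given scheme yields the same maps, except that $H$ may have to preserve orientation. If $c>c_x$ or $c>c_y$, this restriction disappears, since we can reflect a coordinate that $\iota$ or $\pi$ does not use.

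Finally, $cN\ge w_{\min}(c_xN,c_yN)$ implies $c>c_x$ and $c\ge c_y$, so this many channels suffice. They are necessary because every $c$-channel network is a fully connected network of width $cN$. ∎

If the $A_i$ have nonnegative entries, a layer with negative determinant always exists in the second case. Indeed, by the Perron–Frobenius theorem, the largest real eigenvalue of $A=\sum_iA_i$ is simple. For $\lambda$ slightly below it, apply $\lambda I-A$ to one channel and fix the others.

### 4.5 The Minimum Width for the Universal Property in $L^p$

Synchrony subspaces obstruct uniform approximation, but they have measure zero. We now show that they affect $L^p$ approximation only when they disconnect the space. Let $K=[0,1]^{c_xN}$ and $1\le p<\infty$. Denote by $L^p_G$ the space of $G$-equivariant maps in $L^p(K,\mathbb R^{c_yN})$.

**Theorem 12** *Consider a strongly connected finite scheme with $N\ge2$. The smallest $c$ for which $\mathcal N^c_{c_x,c_y}$ is dense in $L^p_G$ is*
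$$c_{\min}=\begin{cases}2&\text{if }c_x=c_y=1\text{ and the scheme has twins},\\ \max(c_x,c_y)&\text{otherwise}.\end{cases}$$

**Proof** **Upper bound.** Let $c$ be the stated value. We shrink small cubes and move them to their targets, as in Li, Lin and Shen (2022a,b). Theorem 5 supplies the required motions.

By averaging over $G$, it suffices to approximate a continuous equivariant map $f$. Fix $R>1+\sup_K\|f\|$, and put
$$\mathcal D=\{z\in\mathbb R^{cN}:\|z\|<R\}\setminus S_c.$$
The space $(V_P)^c$ has codimension $c(N-|P|)$. By the choice of $c$, this is at least two for every nontrivial equitable partition. Hence $\mathcal D$ is open and connected, and it remains so after finitely many points are removed.

Take a smooth field with compact support in $\mathcal D$ and sum its translates under $G$. By Lemma 9, the sum belongs to $\mathcal W_{c,c}$. Its time-one map is an equivariant wide flow that preserves $B_R$. We call such a map a *move*. By Theorem 5 and (2), it suffices to approximate $f$ in $L^p$ by $\pi\circ H\circ\iota$, where $H$ is a composition of moves.

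Fix $\epsilon>0$ and divide $K$ into cubes of side $1/n$. Keep the cubes whose $N$ coordinate intervals in the first channel are distinct, and shrink each of them slightly about its center. For large $n$, the resulting closed cubes cover $K$ except for measure $\epsilon$, and $f$ varies by less than $\epsilon$ on each. The group $G$ permutes them freely.

Choose representatives $Q_1,\dots,Q_m$ of the orbits, with centers $x_j$, and put $z_j=\iota x_j$. The sets $g\,\iota Q_j$ have disjoint convex open neighborhoods in $\mathcal D$, which can be chosen to be permuted by $G$. Choose points $y_j\in\mathcal D$ with $\|\pi y_j-f(x_j)\|<\epsilon$, such that the $G$-orbits of all $y_j$ and all $z_j$ are distinct.

We first construct a composition $H_1$ of moves with $H_1(z_j)=y_j$ for all $j$. Treat one index at a time. Join $z_j$ to $y_j$ by a polygonal path in $\mathcal D$ that avoids the orbits of the current positions of the other points. Since $G$ acts freely, we can divide the path into short segments, each lying in a ball that is disjoint from its own translates and from those orbits. A field supported in this ball gives a move that carries the point along the segment and fixes the other points.

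Next, take a field that equals $\lambda(z_j-z)$ on $\iota Q_j$ and is supported in the chosen neighborhood, for each $j$. For large $\lambda$, the resulting move $H_0$ sends $\iota Q_j$ so close to $z_j$ that $H=H_1\circ H_0$ sends it within $\epsilon$ of $y_j$.

By equivariance, $\|\pi H\iota-f\|<3\epsilon$ on all the retained cubes. On the rest of $K$, the error is at most $2R$. Letting $\epsilon\to0$ proves the upper bound.

**Lower bound.** The first two arguments are those of Cai (2023). If $c<c_x$, the linear part of the first layer has a unit vector $v$ in its kernel, so the network satisfies $\partial_vF=0$. By compactness of the sphere, every $L^p$ limit satisfies such an equation in the sense of distributions. The equivariant map $f(x)^b_\omega=\sum_a(x^a_\omega)^2$ does not.

If $c<c_y$, the image of each network lies in an affine hyperplane, and the same holds almost everywhere for each $L^p$ limit. This excludes the equivariant map whose channels are the powers $x^1,(x^1)^2,\dots,(x^1)^{c_y}$.

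Finally, let $c=c_x=c_y=1$, and let $\mu,\nu$ be twins. Every $A_i$ preserves the hyperplane $x_\mu=x_\nu$, so every layer multiplies $x_\mu-x_\nu$ by a constant. The activation function preserves the sign of this difference. Therefore
$$(F(x)_\mu-F(x)_\nu)(x_\mu-x_\nu)$$
is either nonnegative for all $x$ or nonpositive for all $x$. This property passes to $L^p$ limits almost everywhere. It fails for the equivariant map $f(x)=(x-\tfrac12)^2$. ∎

In a set network, any two sites are twins, so scalar data require two channels. The usual CNNs have no twins.

**Corollary 13** *Consider CNNs with kernel size three along each axis, on a grid whose sides have length at least four. With zero, replicate or reflect padding, $\max(c_x,c_y)$ channels are necessary and sufficient for density in $L^p(K,\mathbb R^{c_yN})$. With circular padding, the same holds for density among the shift-equivariant maps.*

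**Proof** All four schemes are strongly connected. For zero padding, let $U$ be the shift that reads the preceding pixel along an axis. Iterating $h\mapsto1+Uh$ from $h=0$ produces the coordinate along that axis. These coordinates lie in $V_P$ for every equitable $P$. Hence there is no nontrivial equitable partition, there are no twins, and $G$ is trivial.

For the other paddings, each shift has the form $x\mapsto x\circ\tau$ for a map $\tau:\Omega\to\Omega$. Twins $\mu,\nu$ would satisfy $\tau\mu=\tau\nu$ or $\{\tau\mu,\tau\nu\}=\{\mu,\nu\}$ for every such $\tau$. Choose an axis, of length $d$, along which their coordinates are $i<j$. If $j<d$, the forward shift violates this condition. If $i>1$, the backward shift violates it. Otherwise, the forward shift sends $1$ to $2$ and sends $d$ to one of $1,d-1,d$, which again violates it.

Every site is reached from the corner $(1,\dots,1)$ by forward shifts. An element of $G$ is therefore determined by the image of this corner. For circular padding, $G$ is thus the translation group. For replicate and reflect padding, the corner is the only site outside the images of all the forward shifts along the axes, so $G$ is trivial. Theorem 12 completes the proof. ∎

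## 5. Conclusion

We described the maps that deep Leaky-ReLU networks approximate with any given number of channels and any weight sharing that includes the identity. They are generated by single layers and the flows of wide networks. The proof requires neither a boundary nor a spare channel. The choice of padding, group or graph enters only through the linear layers and the restrictions that it already imposes on wide networks.

The results do not give useful bounds on the depth, and they do not cover layers that change the set of sites, such as pooling. In the uniform norm, Theorem 8 turns the minimum number of channels into a question about diffeomorphisms, but it does not evaluate this number in general. Theorem 11 shows that this question contains the corresponding problem for fully connected networks.
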